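# THE SUPPORT SIZE OF THE MAXIMUM LIKELIHOOD ESTIMATOR BOUNDS ITS ERROR: CONVEX HAZARDS AND TOTALLY POSITIVE MIXTURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that the maximum likelihood estimator of a convex hazard, computed from $n$ uncensored lifetimes, has squared Hellinger-type error at most $CK/n$, where $K$ is its observed number of linear pieces. The only assumption is that the true hazard is convex, and $C$ depends only on the confidence level. The same inequality holds, with a universal constant and an exponential tail, in every correctly specified mixture model on the line with a separable, totally positive kernel. Neither bound has a logarithmic factor, and both extend to approximate maximizers.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$, $n\ge2$, be independent lifetimes with distribution function $F_0$, whose hazard rate $h_0$ is convex on $\{t>0:F_0(t)<1\}$. Write $Y(t)=\#\{i:X_i\ge t\}$. The maximum likelihood estimator (MLE) $\hat h_n$ of Jankowski and Wellner [JW1, JW2] maximizes
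$$\ell(h)=\sum_{i=1}^{n-1}\log h(X_{(i)})-\int_0^{X_{(n)}}h(t)Y(t)\,dt$$
over nonnegative convex functions on $[0,X_{(n)})$. It is piecewise linear, and its changes of slope are support points of its mixing measure.

In [JW1, Section 4.2] the growth of the support size in simulations is taken as evidence about the global rate of convergence. The simulations use least squares, and the same behavior is predicted for the MLE. This reasoning supposes that an estimator with few support points must be accurate. We prove that this is so for the MLE, at every sample size and every convex hazard. Let $k(h)$ be the number of linear pieces of $h$, and let $\Delta(h)=\ell(\hat h_n)-\ell(h)$.

**Theorem 1.1.** *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, independent of $n$ and of the convex hazard $h_0$, such that, with probability at least $1-\alpha$, every nonnegative convex piecewise linear $h$ satisfies*
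$$\int_0^{X_{(n)}}\big(\sqrt h-\sqrt{h_0}\big)^2\,\frac{Y(t)}n\,dt\le C_\alpha\,\frac{k(h)+\Delta(h)}n .$$
*For $h=\hat h_n$ the bound is $C_\alpha k(\hat h_n)/n$.*

The phenomenon is not confined to hazards. Let $\phi_\theta$, $\theta\in\Theta\subset\mathbb R$, be probability densities with respect to a $\sigma$-finite measure $\mu$ on $\mathbb R$. The kernel is *totally positive* if $\det[\phi_{\theta_j}(x_i)]\ge0$ for all increasing finite sequences $(x_i)$ and $(\theta_j)$ of equal length. It is *separable* if every $\phi_\theta$ is the pointwise limit of a sequence from one countable subfamily. For a finite mixture $f$, let $k(f)$ be its number of components. Let $\Delta(f)$ be the amount by which its log-likelihood falls short of the supremum over all mixtures.

**Theorem 1.2.** *There is a universal constant $C$ with the following property. Let the kernel be totally positive and separable, and let $X_1,\dots,X_n$ be i.i.d. from any mixture $f_0=\int\phi_\theta\,dG_0(\theta)$. For each $t\ge1$, with probability at least $1-e^{-t}$, every finite mixture $f$ satisfies*
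$$\int\big(\sqrt f-\sqrt{f_0}\big)^2d\mu\le C\,\frac{k(f)+\Delta(f)+t}{n}.$$

Thus an MLE with $K_n$ support points has squared Hellinger risk at most $C'\,EK_n/n$, and $K_n$ determines the radius of a confidence ball that is valid over the whole model. We prove only this direction, and we do not evaluate the constants.

The closest earlier results concern regression with Gaussian errors. Meyer and Woodroofe [MW] used Stein's identity to bound the risk of a shape-restricted least squares estimator by its expected degrees of freedom. Bellec [Bel] built confidence balls from the observed number of pieces in monotone and convex regression, at the cost of a logarithmic factor.

For densities, Baraud and Birgé [BB] obtained bounds of order $k/n$, up to logarithms, near shape-restricted densities with $k$ pieces. Polyanskiy and Wu [PW] showed that the Gaussian mixture MLE has $O(\log n)$ atoms under a subgaussian mixing law, and deduced the rate $(\log n)^2/n$. Support sizes and sharp risks for Gaussian mixtures are studied further in [CW, HSW, WL]. The optimal rates in [CLM] are in terms of the size of a finite dictionary, rather than the number of components selected.

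Sparsity alone cannot be expected to remove the logarithms. In monotone regression with $k\ge2$ pieces the minimax risk is of order $k\log\log(16n/k)/n$ [GHZ]. We therefore use the fact that the fit is nearly optimal in the *whole* convex model. If sparse fits have many directions to choose from, then total positivity allows most of those directions to be used at once. The resulting fit has a much larger likelihood than any sparse one.

Section 2 proves this principle in Euclidean space, where it is simplest. Section 3 transfers it to the likelihood, and Section 4 gives examples. The proofs are in the Appendix. Throughout, $c$ and $C$ are positive constants that may change from line to line. They are universal unless we say otherwise.

## 2. THE EUCLIDEAN PROBLEM

A matrix is totally positive if all its minors are nonnegative. Let $\mathrm{sc}(z)$ be the number of sign changes of $z$, ignoring zeros. We use two classical facts [Kar, Pin].

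- **T1.** If $\Phi$ is totally positive, then $\mathrm{sc}(\Phi w)\le\mathrm{sc}(w)$. Likewise, integrating a totally positive kernel against a signed measure cannot increase the number of sign changes.
- **T2.** Every totally positive matrix is a limit of matrices whose minors are all strictly positive.

**2.1. Sparse vectors have small width.** Let $\Phi$ be totally positive, with columns $\phi_\theta\in\mathbb R^N$ indexed by a finite ordered set $\Theta$. Fix $k\ge1$ and $S\subset\Theta$ with $|S|\le k$. Let $\mathcal W\subset\mathbb R^\Theta$ be a convex set containing $0$, whose members are nonnegative off $S$. We assume that for each $w\in\mathcal W$ there is a matrix $\Psi$ with two properties.

- **A1.** $\mathrm{sc}(\Phi^Tz+\Psi^Tz')\le\mathrm{sc}(z)+k$ for all $z,z'$.
- **A2.** If $w'$ is nonnegative off $S$, equals $w$ on $S$, and $\Psi w'=\Psi w$, then $w'\in\mathcal W$.

Fix $\kappa\ge1$. The constants in this section and its proofs may depend on $\kappa$. A random vector $Z$ is a *noise* if $E\langle Z,u\rangle^4\le\kappa\|u\|^4$ for all $u$. It is *nondegenerate* if also $EZ=0$ and $E\langle Z,u\rangle^2\ge\|u\|^2/\kappa$. Put
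$$W(Z,r)=E\sup\{\langle Z,\Phi w\rangle:\ w\in\mathcal W,\ \|\Phi w\|^2\le r\}.$$
Define $W_k$ in the same way, using only vectors with at most $k$ nonzero coordinates off $S$.

**Theorem 2.1.** *Assume A1 and A2, and let $D\ge k$. If $W(Z',D)\le\kappa D$ for one nondegenerate noise $Z'$, then every noise $Z$ satisfies*
$$W(Z,D)\le CD,\qquad W_k(Z,D)\le Ck^{1/4}D^{3/4}.$$

**2.2. Some technical results.** We first show that, modulo a small subspace, the columns behave like the generators of an orthant.

**Lemma 2.2.** *There is a subspace $V$ of dimension at most $2k$, containing $\phi_\theta$ for $\theta\in S$, with the following properties. Let $P$ be the orthogonal projection onto $V^\perp$.*

*(i) The matrix $[\langle P\phi_\theta,P\phi_{\theta'}\rangle]$ is totally positive.*

*(ii) A vector in the span of $V$ and $j$ columns has at most $2k+j$ sign changes.*

Put $e_\theta=P\phi_\theta/\|P\phi_\theta\|$ whenever $P\phi_\theta\ne0$.

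**Lemma 2.3.** *These indices split into consecutive blocks $\Theta_1,\Theta_2,\dots$ such that $\langle e_\theta,e_{\theta'}\rangle\ge1/2$ within a block, and*
$$0\le\langle e_\theta,e_{\theta'}\rangle\le2^{1-|b-b'|}\qquad(\theta\in\Theta_b,\ \theta'\in\Theta_{b'}).$$
*For every noise $Z$, the variable $\xi_b=\max_{\theta\in\Theta_b}|\langle Z,e_\theta\rangle|$ satisfies $E\xi_b^4\le C$.*

Define the *amplitude* of $w\in\mathcal W$ in block $b$ by $a_b(w)=\sum_{\theta\in\Theta_b}w_\theta\|P\phi_\theta\|$. Lemma 2.3 gives
$$\sum_ba_b(w)^2\le2\|P\Phi w\|^2\le2\|\Phi w\|^2.\tag{2.1}$$
There may be arbitrarily many blocks. The main step is to show that only $O(D)$ of them can carry appreciable amplitude.

**Proposition 2.4.** *Under the assumptions of Theorem 2.1, if $w\in\mathcal W$, $\|\Phi w\|^2\le D$ and $0<\alpha\le1$, then*
$$\#\{b:a_b(w)\ge\alpha\}\le C\{D+k\log(1/\alpha)\}.$$

## 3. MAXIMUM LIKELIHOOD ESTIMATOR

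**3.1. A common formulation.** Let $A$ be a measure on $\mathbb R$, and let $d\nu=f_0\,dA$ have total mass $n$. Let $X_1,\dots,X_n$ be i.i.d. from $\nu/n$. Write
$$\nu u=\int u\,d\nu,\qquad\mathbb Gu=\sum_iu(X_i)-\nu u,\qquad d^2(f,g)=\int(\sqrt f-\sqrt g)^2dA .$$
We consider two classes $\mathcal C$.

- **(M)** Finite nonnegative combinations of a totally positive, separable family of densities, with $A=n\mu$. Here $k(f)$ counts components.
- **(K)** Nonnegative convex piecewise linear functions on $[0,\infty)$, with $A$ finite and of bounded support in $[0,\infty)$. Here $k(f)$ counts pieces.

Let $\mathcal P$ be the convex hull of $\mathcal C\cup\{f_0\}$. For a weight function $\zeta$ put
$$\ell_\zeta(f)=\sum_i\log f(X_i)-\int f\zeta\,dA,\qquad\Delta_\zeta(f)=\sup_{\mathcal P}\ell_\zeta-\ell_\zeta(f).$$

For densities $\zeta=1$. For hazards $\zeta$ is the ratio of the observed to the expected exposure, and we must keep track of its leading fluctuation. Let $s(x)=\nu[x,\infty)$. Take either $\omega=0$ or, if $\nu$ has no atoms, $\omega=1_{\{s\ge1\}}/s$. Define
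$$\chi(x)=\omega(x)\,\mathbb G1_{[x,\infty)},\qquad\mathbb Mu=\mathbb Gu-\nu(u\chi).$$

**Theorem 3.1.** *In either model, let $\gamma,t\ge1$. With probability at least $1-e^{-t}$, all $f\in\mathcal C$ and all $\zeta$ with $1/\gamma\le\zeta\le\gamma$ satisfy*
$$d^2(f,f_0)\le C_\gamma\big\{k(f)+\Delta_\zeta(f)+\nu(\zeta-1-\chi)^2+\nu\chi^4+t\big\},$$
*where $C_\gamma$ depends only on $\gamma$.*

**3.2. Some theoretical results.** Put $p=(f-f_0)/(f+f_0)$, with $0/0=0$, and $\beta_f=p+p^2/4$. Define
$$\Lambda=\sup\Big\{\tfrac12\mathbb My-\sum_iy(X_i)^2-\nu y^2-\gamma\int\{f'-(1+y)f_0\}\,dA\Big\},$$
where the supremum is over $f'\in\mathcal P$ and functions $y$ with $|y|\le1/2$ and $f'\ge(1+y)f_0$. Taking $f'=f_0$ and $y=0$ shows that $\Lambda\ge0$.

**Lemma 3.2.** *If $f\in\mathcal C$ and $1/\gamma\le\zeta\le\gamma$, then*
$$\frac{d^2(f,f_0)}{8\gamma}+\Lambda\le\Delta_\zeta(f)+\mathbb M\beta_f+C\gamma\,\nu(\zeta-1-\chi)^2 .$$

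Comparing with a midpoint and using a bounded function of the likelihood ratio are familiar devices [vdG, BB]. The point here is to retain $\Lambda$, the gain available in the whole model.

To apply Section 2 we need bounded ratios. These come from a bathtub property.

**Lemma 3.3.** *If $g\in\mathcal C$ and $k(g)\le k$, then $\{g>0\}$ splits into at most $k$ consecutive sets $I_j$ such that, for all $f\in\mathcal C$, $a,b\in I_j$ and $a\le x\le b$,*
$$f(x)\le2\Big\{\frac{f(a)}{g(a)}+\frac{f(b)}{g(b)}\Big\}g(x).$$

For $L\ge k\ge1$, let $\mathcal S(k,L)=\{f\in\mathcal C:k(f)\le k,\ d^2(f,f_0)\le L\}$.

**Lemma 3.4.** *Let $g\in\mathcal S(k,L)$ and $\mathcal X_0=\{0<f_0/2\le g\le2f_0,\ s\ge L\}$. There are at most $e^{C_1k}$ sets $J$, each a union of at most $k$ compact intervals with $\nu((J\cap\mathcal X_0)^c)\le CL$, such that the convex sets*
$$\mathcal B_J=\Big\{f\in\mathcal C:\ f\le8g\text{ at the endpoints of these intervals},\ \int_{J^c}f\,dA\le C_2L\Big\}$$
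*contain $g$ and cover $\mathcal S(k,L)$. Every $f\in\mathcal B_J$ satisfies $f\le32g$ on $J$.*

**Proposition 3.5.** *For $\eta\in(0,1)$ and $\gamma\ge1$ there is $\delta=\delta(\eta,\gamma)\in(0,1)$ with the following property. Let $k\ge1$ and $L=k/\delta$. Outside an event of probability at most $Ce^{-k}$, the inequality $\nu\chi^4\le k$ implies*
$$\sup_{f\in\mathcal S(k,L)}\mathbb M\beta_f\le\eta(L+\Lambda).$$

## 4. EXAMPLES

**4.1. Stopping an algorithm.** Suppose that an iterate $h$ has $\int hY=n-1$, and that
$$\sum_{i<n}\frac{e(X_{(i)})}{h(X_{(i)})}\le(1+\varepsilon)\int eY$$
for all the basis functions $e=1,(\tau-t)_+,(t-\tau)_+$ of [JW1]. The inequality then holds for $e=\hat h_n$. Applying $\log x\le x-1$ to $\hat h_n/((1+\varepsilon)h)$ gives $\Delta(h)\le n\varepsilon$. Theorem 1.1 therefore bounds the error of $h$ by $C_\alpha\{k(h)/n+\varepsilon\}$, however $h$ was found.

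**4.2. Mixture models.** Theorem 1.2 covers mixtures of one-parameter natural exponential families, including Gaussian location, Poisson, binomial and exponential mixtures. With the kernel $j(\theta-x)_+^{j-1}/\theta^j$ it covers decreasing, convex decreasing and $j$-monotone densities, with a constant free of $j$. See [Kar] for the total positivity of these kernels.

Any bound on the support size now gives a bound on the risk. For example, [PW, Theorem 1] yields the order $(\log n)/n$ for Gaussian mixtures with a subgaussian mixing law, which matches the lower bound in [Kim, Theorem 1.3].

**4.3. Two examples on sharpness.** For the identity kernel on $m$ points and uniform $f_0$, the MLE is the empirical distribution. As $n\to\infty$ it has $m$ support points, and $4n$ times its squared Hellinger error tends in law to $\chi^2_{m-1}$. So the order $k/n$ cannot be improved.

Total positivity cannot simply be omitted. On $2n$ points, take as components the uniform distributions on all subsets of size $n$, and let $f_0$ be uniform. Every mixture is at most $1/n$, so any component whose support contains the sample is an MLE. It has one support point and squared Hellinger error $2-\sqrt2$.

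## APPENDIX

*Proof of Lemma 2.2.* If $N\le2|S|$, take $V=\mathbb R^N$. Otherwise duplicate each column indexed by $S$, and use T2 to perturb the resulting matrix so that all its minors are positive. Let $V'$ be the span of the $|S|$ adjacent pairs of perturbed columns.

The Gram matrix $\Gamma$ of the perturbed columns is totally positive, by the Cauchy–Binet formula. After projection onto $V'^\perp$, the Gram matrix of the other columns is a Schur complement of $\Gamma$. Each of its minors is a minor of $\Gamma$ bordered by the paired indices, divided by the positive principal minor on those indices. Sorting the rows or the columns of the bordered minor is an even permutation, because each index moves past whole pairs. Hence these minors are nonnegative. By T1, a combination of $2|S|+j$ columns has at most $2k+j$ sign changes.

Let the perturbation vanish along a sequence for which $V'$ converges, and call the limit $V$. Nonnegativity of minors and upper bounds on sign changes pass to the limit. □

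*Proof of Lemma 2.3.* Write $\rho(\theta,\theta')=\langle e_\theta,e_{\theta'}\rangle\in[0,1]$. A minor of order two gives
$$\rho(\theta,\theta'')\le\rho(\theta,\theta')\rho(\theta',\theta'')\qquad(\theta\le\theta'\le\theta'').\tag{A-1}$$
Let $\theta_1$ be the first index. Let $\theta_{b+1}$ be the first index after $\theta_b$ with $\rho(\theta_b,\theta_{b+1})<1/2$, and put $\Theta_b=[\theta_b,\theta_{b+1})$. Both bounds on $\rho$ follow from (A-1).

On $\Theta_b$ put $\tau(\theta)=-\log\rho(\theta_b,\theta)\in[0,\log2]$. For $\theta\le\theta'$ in the block, (A-1) gives
$$\|e_\theta-e_{\theta'}\|^2\le-2\log\rho(\theta,\theta')\le2\{\tau(\theta')-\tau(\theta)\}.$$
The increments of $\langle Z,e_\theta\rangle$ thus have fourth moments at most $4\kappa\{\tau(\theta')-\tau(\theta)\}^2$. By the maximal inequality [Mór, Theorem 1], the largest increment from $\theta_b$ has fourth moment at most $C\kappa(\log2)^2$. □

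*Proof of Proposition 2.4.* Let $m$ be the number of blocks in question. Sums below run over these blocks. Let $w^b$ be the restriction of $w$ to $\Theta_b$, divided by $a_b(w)$. Then $U_b=P\Phi w^b$ is a convex combination of the $e_\theta$ in the block, so $1/2\le\|U_b\|^2\le1$. Take $\Psi$ for $w$ as in A1 and A2, and put
$$\mathcal N=\Big\{t\in\mathbb R^m:\ (I-P)\Phi\sum t_bw^b=0,\ \ \Psi\sum t_bw^b=0\Big\}.$$

**Step 1.** We claim that for all $q\in\mathcal N^\perp$ and $\lambda>0$,
$$\#\{b:\lambda<q_b\le2\lambda\}\le40k.\tag{A-2}$$
We can write $q_b=\langle\Phi^Ty+\Psi^Tz',w^b\rangle$ with $y\in V$. Suppose that the set in (A-2) contains $b_0<\dots<b_{2j}$, spaced at least five apart. Put
$$z=y-5\lambda\sum_{l\text{ odd}}e_{\theta_{b_l}} .$$
By Lemma 2.3, the number $\langle\Phi^Tz+\Psi^Tz',w^{b_l}\rangle$ is at most $2\lambda-5\lambda/2<0$ for odd $l$. For even $l$ it is at least $\lambda-10\lambda\sum_{i\text{ odd}}2^{1-5i}>0$.

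The $w^b$ are nonnegative and have ordered supports, so $\Phi^Tz+\Psi^Tz'$ has at least $2j$ sign changes. By A1 and Lemma 2.2(ii) it has at most $3k+j$. Hence $j\le3k$, which gives (A-2).

**Step 2.** Put $T_b=\langle Z',U_b\rangle$ and
$$F=\max\Big\{\sum t_bT_b:\ t\in\mathcal N\cap[-\alpha,1]^m\Big\}.$$
For such $t$, the vector $w'=w+\sum t_bw^b$ lies in $\mathcal W$ by A2. Also $\Phi w'=\Phi w+\sum t_bU_b$, so $\|\Phi w'\|^2\le2D+12m$ by Lemma 2.3. Since $\mathcal W$ is convex and contains $0$, the ratio $W(Z',r)/\sqrt r$ is nonincreasing. As $Z'$ is centered,
$$EF\le\kappa\sqrt{D(2D+12m)}.\tag{A-3}$$

**Step 3.** Linear programming duality gives
$$F=\min_{q\in\mathcal N^\perp}\sum_b\big\{(T_b-q_b)_++\alpha(q_b-T_b)_+\big\}.$$
Comparison with $q=0$ shows that a minimizer has $\sum(q_b)_+\le2\|T\|_1/\alpha$. At most $k$ of its coordinates therefore exceed $2\|T\|_1/(\alpha k)$. Applying (A-2) to the dyadic intervals below this level, we get for fixed $c_0>0$
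$$\#\{b:q_b>c_0\}\le Ck\log\Big(e+\frac{\|T\|_1}{\alpha k}\Big).$$
Each $T_b$ is centered, with variance bounded below and fourth moment bounded above. Thus $E(T_b)_+=E|T_b|/2\ge c$, and the Paley–Zygmund inequality provides $c_0>0$ with $P(T_b\ge2c_0)\ge c_0$. Now
$$F\ge c_0\big(\#\{b:T_b\ge2c_0\}-\#\{b:q_b>c_0\}\big).$$
By Jensen's inequality,
$$EF\ge c_0^2m-Ck\log(1/\alpha)-Ck\log(e+m/k).$$
Combine this with (A-3) and $k\log(e+m/k)\le C(k+\sqrt{km})$. □

*Proof of Theorem 2.1.* It suffices to bound the maximum over an arbitrary finite subset of the set concerned. Let $w$ be the random maximizer, and write $a_b=a_b(w)$. Then
$$\langle Z,\Phi w\rangle\le\sqrt D\,\|(I-P)Z\|+\sum_ba_b\xi_b,$$
and the first term has expectation at most $C\sqrt{kD}$.

By convexity, $Ew\in\mathcal W$ and $\|\Phi Ew\|^2\le D$. Renumber the blocks in decreasing order of $Ea_b=a_b(Ew)$. Proposition 2.4 gives an integer $m\le CD$ such that $Ea_b\le e^{-(b-m)/(Ck)}$ for $b>m$. By Hölder's inequality, Lemma 2.3 and (2.1),
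$$\sum_{b>m}E(a_b\xi_b)\le C\sum_{b>m}(Ea_b)^{1/2}(Ea_b^2)^{1/4}\le C\Big(\sum_{b>m}(Ea_b)^{2/3}\Big)^{3/4}D^{1/4}\le Ck^{3/4}D^{1/4}.$$
If at most $j$ of $a_1,\dots,a_m$ are nonzero, then
$$E\sum_{b\le m}a_b\xi_b\le\sqrt{2D}\,j^{1/4}\Big(\sum_{b\le m}E\xi_b^4\Big)^{1/4}\le Cj^{1/4}D^{3/4}.$$
Take $j=m$ for $W$, and $j=k$ for $W_k$. □

*Proof of Lemma 3.2.* We may assume that $f(X_i)>0$ for all $i$. Take $(f',y)$ as in the definition of $\Lambda$, and put $a=f/f_0$. Since $\log x\ge1-1/x$, at each observation
$$\log\frac{f+f'}{2f}\ge1-\frac{2a}{a+1+y}=-p+\frac{1-p^2}2\Big(y-\frac{y^2}{a+1+y}\Big)\ge-\beta_f+\frac y2-y^2 .$$
Moreover,
$$\tfrac12(f-f_0)-f_0\beta_f=\tfrac12p^2(f+f_0)-\tfrac14p^2f_0\ge\tfrac14(\sqrt f-\sqrt{f_0})^2 .$$
Insert both bounds into $\Delta_\zeta(f)\ge\ell_\zeta((f+f')/2)-\ell_\zeta(f)$. With $\varrho=\zeta-1-\chi$, this gives
$$\Delta_\zeta(f)\ge\frac{d^2(f,f_0)}{4\gamma}-\mathbb M\beta_f+\nu(\beta_f\varrho)+\tfrac12\mathbb My-\tfrac12\nu(y\varrho)-\sum_iy(X_i)^2-\gamma\int\{f'-(1+y)f_0\}dA.$$
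Since $\nu\beta_f^2\le4d^2(f,f_0)$, we have $|\nu(\beta_f\varrho)|\le d^2(f,f_0)/(8\gamma)+8\gamma\,\nu\varrho^2$. Also $\frac12|\nu(y\varrho)|\le\nu y^2+\nu\varrho^2$. Take the supremum over $(f',y)$. □

*Proof of Lemma 3.3.* In model (K), take the linear pieces of $g$. The function $f-\max\{f(a)/g(a),f(b)/g(b)\}\,g$ is convex on $[a,b]$ and nonpositive at both ends.

In model (M), write $g=\sum_jc_j\phi_{\theta_j}$ with increasing $\theta_j$. Let $g_j^-$ and $g_j^+$ be the sums of the terms with index at most $j$ and at least $j$. Let $I_j$ consist of the points of $\{g>0\}$ at which $j$ is the first index with $g_j^-\ge g/2$. The minors of order two show that $g_j^-/g$ is nonincreasing, so the $I_j$ are consecutive. On $I_j$ both $g_j^\pm\ge g/2$.

For $\theta\le\theta_j$ the same minors give $\phi_\theta(x)g_j^+(a)\le\phi_\theta(a)g_j^+(x)$. Hence $\phi_\theta(x)\le2\phi_\theta(a)g(x)/g(a)$. For $\theta\ge\theta_j$, using $g_j^-$, we get $\phi_\theta(x)\le2\phi_\theta(b)g(x)/g(b)$. Sum over the components of $f$. □

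*Proof of Lemma 3.4.* Since $d^2(g,f_0)\le L$ and $\nu\{s<L\}\le L$, we have $\nu(\mathcal X_0^c)\le CL$. Take the quantiles of $\nu$ restricted to $\mathcal X_0$ at levels spaced $L/k$ apart, counting them with multiplicity. For almost every choice of the first level they all lie in $\mathcal X_0$. Fix such a grid.

Let $f\in\mathcal S(k,L)$, and call a grid point *bad* if $f>8g$ there. If a point of $I_j$ is bad, Lemma 3.3 shows that $f>2g$ on all of $I_j$ to its left, or on all of $I_j$ to its right. If there are $l$ bad points of one of these two kinds in $I_j$, they span levels of length at least $(l-1)L/k$. On the other hand,
$$\nu(\mathcal X_0\cap\{f>2g\})\le Cd^2(f,g)\le CL.$$
So there are at most $Ck$ bad points in all.

In each $I_j$ take the interval from the first to the last grid point that is not bad, if there is one. Let $J$ be the union of these intervals. It is determined by the numbers of points omitted at the two ends of each $I_j$. These are at most $2k$ integers with sum at most $Ck$, which leaves at most $e^{C_1k}$ possibilities. The levels not mapped into $J$ lie in at most $Ck$ grid cells, so $\nu(\mathcal X_0\setminus J)\le CL$.

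Every member of $\mathcal S(k,L)$ has integral at most $2\nu(J^c)+2L$ over $J^c$. Thus $f,g\in\mathcal B_J$ for a suitable $C_2$. The last assertion follows from Lemma 3.3. □

*Proof of Proposition 3.5.* We take the set of component locations, or of knots, to be finite. This restriction is removed in the proof of Theorem 3.1.

We use symmetrization and contraction for independent random signs $\epsilon_i$ [LT], and the following form of Talagrand's inequality [KR]. Suppose that a separable class satisfies $|u|\le b$ and $\nu u^2\le r$, and let $Q=\sup\mathbb Gu$. Then, with probability at least $1-2e^{-\tau}$,
$$\tfrac12EQ-C(\sqrt{r\tau}+b\tau)\le Q\le2EQ+C(\sqrt{r\tau}+b\tau).\tag{A-4}$$

**Step 1: notation.** Put $Ru(x)=\int_{(-\infty,x]}u\omega\,d\nu$. Then $\nu(u\chi)=\mathbb GRu$ and $\mathbb Mu=\mathbb G(u-Ru)$. If $u$ vanishes on $\{s<L\}$, then
$$|Ru|^2\le\frac{\nu u^2}L,\qquad\nu(Ru)^2\le4\nu u^2,\qquad E(\mathbb Mu)^2\ge\nu u^2-\frac{(\nu u)^2}n.\tag{A-5}$$
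This is immediate for $\omega=0$. Otherwise the first bound is the Cauchy–Schwarz inequality. The other two follow from $\nu Ru=\nu u$ and $\nu(Ru)^2=2\nu(uRu)$, which are obtained by integrating by parts in $s$. Binomial fourth moments give $E\nu\chi^4\le4$.

Suppose that $\mathcal S=\mathcal S(k,L)$ is nonempty. Fix $g$ and $J$ as in Lemma 3.4, and put $\Omega=J\cap\mathcal X_0$. If $\nu(\Omega)<1$ we may take $J$ empty, after enlarging the constants, and Step 2 is then trivial. For $f\in\mathcal B_J$ put
$$u_f=1_\Omega(f/g-1),\qquad v=1_\Omega\,g/f_0-1 .$$
Then $|u_f|\le32$, $|v|\le1$, $\nu v^2\le CL$, and
$$\int_{\Omega^c}f\,dA\le C_2L+32\int_{\Omega^c}g\,dA\le CL.\tag{A-6}$$
Let $\mathcal U(r)=\{u_f:f\in\mathcal B_J,\ \nu u_f^2\le r\}$ and $\mathcal U_k=\{u_f:f\in\mathcal B_J\cap\mathcal S\}$. The ratios are bounded on $\Omega$, so $\mathcal U_k\subset\mathcal U(CL)$. Define
$$\sigma(r)=E\sup_{\mathcal U(r)}\mathbb Mu,\qquad D=\inf\{r\ge L:\sigma(r)\le r\}.$$
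The function $\sigma$ is nondecreasing and $\sigma(r)/\sqrt r$ is nonincreasing. Hence $\sigma(r)\le\sqrt{rD}$ for $r\ge D$, and either $D=L$ or $\sigma(D)=D$.

**Step 2: widths.** We show that
$$E\sup_{\mathcal U(D)}\sum_i\epsilon_iu(X_i)\le CD,\qquad E\sup_{\mathcal U_k}\sum_i\epsilon_iu(X_i)+E\sup_{\mathcal U_k}\{-\nu(u\chi)\}\le Ck^{1/4}D^{3/4}.\tag{A-7}$$

In model (K) use the basis $1,x,(x-\theta)_+$, $\theta>0$. It is totally positive on $[0,\infty)$, because $(x-\theta)_+$ is totally positive on $\mathbb R^2$ and $(x-\theta)_+/|\theta|\to1$ as $\theta\to-\infty$. Let $S$ consist of the indices used by $g$, together with the first two in model (K). Let $\mathcal W$ be the set of coefficient vectors of $f-g$, $f\in\mathcal B_J$.

The coefficients of $f-\lambda g$ are nonnegative off $S$. By T1, $f/g$ crosses each level $\lambda$ at most $2|S|$ times. Integrating over $\lambda\in[0,32]$ shows that $u_f$ has total variation at most $Ck$ on $\Omega$.

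Split $\Omega$ into consecutive cells of equal $\nu$-mass $\mu_0\in[1/2,1]$, dividing atoms by an auxiliary uniform variable if necessary. Let $N_j$ be the number of observations in cell $j$, and $1_j$ its indicator. Let $\bar u_j$ be the average of $u$ there, and $\bar u=\sum\bar u_j1_j$. For $u=u_f$ and any points $x_j$ in the cells,
$$\sum_j|u(x_j)-\bar u_j|+\nu|u-\bar u|\le Ck.\tag{A-8}$$
Independently of the counts, draw points $x_{jl}$, $1\le l\le n$, from $\nu$ conditioned on cell $j$. Define matrices by
$$\Phi_1w=(\bar u_j)_j,\qquad\Phi_2w=\big(2^{-l/2}u(x_{jl})\big)_{j,l}.$$
With rows ordered by position, both are totally positive. By (A-8), each of $\nu u^2$, $\|\Phi_1w\|^2$ and $\|\Phi_2w\|^2$ is at most $C$ times any other, plus $Ck$.

We check A1 and A2, with $Ck$ in place of $k$, at a given $f\in\mathcal B_J$. Let the rows of $\Psi$ be the evaluations at the endpoints in $J$ and the $A$-integrals over the intervals of $J^c$. In model (K), also evaluate at an antimode of $f$ and at two further points of the adjacent linear piece on each side. Only the right side is needed if the antimode is $0$.

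A convex function that agrees with $f$ at these last points agrees with it near the antimode. It therefore has the same minimum and is nonnegative. This proves A2. For A1, note that $\Phi_i^Tz+\Psi^Tz'$ integrates the kernel against a signed measure. Each row of $\Psi$ adds at most two sign changes to that measure, so T1 applies.

We now use Theorem 2.1 twice, with $k$ and $D$ replaced by universal multiples.

For $\Phi_1$, take $Z'_j=\mathbb M1_j+\epsilon_0\mu_0/\sqrt n$. It is a nondegenerate noise, by (A-5) and the bound $E(\mathbb Gu)^4\le C\{\|u\|_\infty^2\nu u^2+(\nu u^2)^2\}$. To bound its width, redraw each observation in $\Omega$ within its cell. The new sample, marked by primes, has the same law as the old one. Averaging over the redrawing gives
$$\mathbb M\bar u=E'\big[\mathbb M'u+\nu((u-\bar u)\chi')+\nu(\bar u(\chi'-\chi))\big].$$
By (A-8) and Hölder's inequality, the second term is at most $Ck^{3/4}(\nu\chi'^4)^{1/4}$. On cell $j$ we have $|\chi'-\chi|\le N_j\omega$, so $E\nu(1_\Omega(\chi'-\chi)^2)\le2$. Therefore
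$$E\sup_{\mathcal U(r)}\langle Z',\Phi_1w\rangle\le\sigma(r)+C(k+\sqrt r).$$
Theorem 2.1 applies. The noise $Z_j=-\mathbb GR1_j$ gives the bound on the last term of (A-7), since replacing $\bar u$ by $u$ again costs at most $Ck$. The noise $Z_j=\epsilon_j$ gives $E\sup_{\mathcal U(CD)}\sum_j\epsilon_j\bar u_j\le C'D$.

For $\Phi_2$, condition on the points $x_{jl}$. The last bound, together with (A-8) and $\sum_l2^{-l/2}<\infty$, verifies the hypothesis of Theorem 2.1 with $Z'_{jl}=\epsilon_{jl}$. Take
$$Z_{jl}=2^{l/2}\epsilon_{jl}1_{\{N_j\ge l\}}.$$
Since $EZ_{jl}^4\le4^l/l!\le11$ and the signs are independent, $Z$ is a noise. Unconditionally, the process $\langle Z,\Phi_2w\rangle$ has the law of $\sum_i\epsilon_iu(X_i)$. This completes the proof of (A-7).

**Step 3: the sparse fits.** From now on we apply (A-4) with $\tau=(C_1+1)k$.

The subgraphs of the functions $\beta_f$, $f\in\mathcal S$, on $\{f_0>0\}$ have VC dimension at most $2k+2$. Indeed, if $j$ points are shattered, the difference of two members of $\mathcal S$ alternates in sign at them. That difference has at most $2k+2$ nonzero coefficients, so T1 gives the claim. By the entropy bound for VC classes [VW, Theorem 2.6.7],
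$$E\sup_{f\in\mathcal S}\sum_{X_i\notin\Omega}\epsilon_i\beta_f(X_i)\le C\sqrt{k\,\nu(\Omega^c)}\le C\sqrt{kL}.$$
On $\Omega$ we have $f/f_0=(1+u_f)(1+v)$, so $\beta_f$ is a $C$-Lipschitz function of $u_f$. Symmetrization, contraction, (A-7) and (A-4) give $\mathbb G\beta_f\le Ck^{1/4}D^{3/4}$, uniformly over $\mathcal B_J\cap\mathcal S$.

Next, $\beta_f=\frac12(u_f+1_\Omega v)+O(u_f^2+v^2)$. The remainder is bounded and has integral at most $CL$ in absolute value. If $\nu\chi^4\le k$, Hölder's inequality gives
$$-\nu(\beta_f\chi)\le-\tfrac12\mathbb GR(u_f+1_\Omega v)+CL^{3/4}k^{1/4}.$$
By (A-5), the functions $R(u_f+1_\Omega v)$ are bounded by $C$ and have squared norm at most $CL$. Applying (A-7) and (A-4) once more, we obtain
$$\sup_{\mathcal B_J\cap\mathcal S}\mathbb M\beta_f\le Ck^{1/4}D^{3/4}\le C\delta^{1/4}D.\tag{A-9}$$

**Step 4: a competitor.** Suppose that $D>L$, so that $\sigma(D)=D$. On $\mathcal U(D)$ we have $|u-Ru|\le32+\sqrt{D/L}$. By (A-4), some $u=u_f\in\mathcal U(D)$ has
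$$\mathbb Mu\ge D/2-C\sqrt{DL}.$$
Contraction, (A-7) and (A-4) give $\sup_{\mathcal U(D)}\sum_iu(X_i)^2\le CD$. For the fixed function $v$, (A-4) gives
$$|\mathbb Gv|+|\mathbb GR(1_\Omega v)|+\sum_iv(X_i)^2\le CL .$$
The Cauchy–Schwarz inequality then gives $|\mathbb G(uv)|\le C\sqrt{DL}$. If $\nu\chi^4\le k$, Hölder's inequality gives the same bound for $|\nu((uv+1_{\Omega^c}v)\chi)|$.

For $0<\lambda\le1/128$, put
$$f'=(1-\lambda)f_0+\lambda f,\qquad y=\lambda(u+v+uv)=\lambda(1_\Omega f/f_0-1).$$
Then $|y|\le1/2$ and $f'-(1+y)f_0=\lambda f1_{\Omega^c}$. By the preceding bounds and (A-6),
$$\Lambda\ge\lambda D/4-C\lambda^2D-C\sqrt{DL}-C\gamma L .$$
A small universal $\lambda$ yields $D\le C(\Lambda+\gamma L)$. This also holds if $D=L$.

Insert this bound into (A-9), and choose $\delta$ so that $C\gamma\delta^{1/4}\le\eta$. For each $J$ the exceptional probability is at most $Ce^{-\tau}$. Summing over the $e^{C_1k}$ sets $J$ completes the proof. □

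*Proof of Theorem 3.1.* First let the set of locations or knots be finite, and take $\eta=1/(16\gamma)$. With probability at least $1-e^{-t}$, the conclusion of Proposition 3.5 holds for all integers $k\ge t+C$. Given $f$, let $k$ be the least such integer that is also at least $k(f)$, $\delta d^2(f,f_0)$ and $\nu\chi^4$. Then
$$\mathbb M\beta_f\le\frac{d^2(f,f_0)}{16\gamma}+\Lambda+C_\gamma\{k(f)+\nu\chi^4+t\}.$$
On substituting into Lemma 3.2, the term $\Lambda$ cancels and the theorem follows.

In general, exhaust the countable subfamily in (M), or the rational knots in (K), by finite sets. Enlarging $\mathcal P$ can only increase $\Delta_\zeta$. With probability at least $1-e^{-t}$, infinitely many of the corresponding events occur. Every $f\in\mathcal C$ is a limit, pointwise and in $L^1(A)$, of functions from these finite models with at most $2k(f)$ components or pieces. In (M) this follows from Scheffé's lemma. In (K) it follows by interpolating at rational points on both sides of each knot. The inequality passes to the limit. □

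*Proof of Theorem 1.2.* Apply Theorem 3.1 to model (M) with $\omega=0$ and $\zeta=1$. Normalizing a member of $\mathcal P$ to be a density does not decrease $\ell_1$. Hence $\Delta_1(f)\le\Delta(f)$ for every finite mixture $f$. □

*Proof of Theorem 1.1.* Condition on $T=X_{(n)}$. The other $n-1$ observations, in random order, are i.i.d. They fall under model (K), with sample size $n-1$ and
$$f_0=h_0,\qquad dA=\frac{(n-1)(1-F_0(x))}{F_0(T)}\,1_{(0,T)}\,dx,\qquad\omega=\frac{1_{\{s\ge1\}}}s .$$
Let $N(x)$ count those in $[x,T)$, and put $s_0=(n-1)(1-F_0(T))/F_0(T)$. On $(0,T)$ we have $dA/dx=s+s_0$ and $Y=1+N$. Thus $\ell=\ell_\zeta$ with
$$\zeta=\frac{1+N}{s+s_0}.$$

The variables $s_0$ and $1/s_0$ are bounded in probability, because $1-F_0(T)$ is the minimum of $n$ uniform variables. So are the suprema of $(1+N)/(1+s)$ and of its reciprocal, by the linear bounds for the uniform empirical distribution function [SW, Chapter 10]. These bounds are uniform in $n$ and $h_0$. On $\{s\ge1\}$,
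$$\zeta-1-\chi=\frac{s-Ns_0}{s(s+s_0)},$$
and on $\{s<1\}$ the left side is $\zeta-1$. Recall also that $E\nu\chi^4\le4$. Hence there is $\gamma=\gamma(\alpha)$ such that, with probability at least $1-\alpha/2$,
$$1/\gamma\le\zeta\le\gamma,\qquad\nu(\zeta-1-\chi)^2+\nu\chi^4\le\gamma.$$

Each $h$ in the theorem extends to a member of $\mathcal C$ with at most one more piece. Every member of $\mathcal P$ is nonnegative and convex on $(0,T)$. Replacing it to the left of $X_{(1)}$ by the positive part of a tangent line at $X_{(1)}$ makes it finite at $0$ and does not decrease $\ell$. Therefore $\Delta_\zeta(h)\le\Delta(h)$.

Finally, $\int(\sqrt h-\sqrt{h_0})^2Y\,dt\le\gamma\,d^2(h,h_0)$. Apply Theorem 3.1 with $t=\log(2e/\alpha)$, and absorb the additive constants using $k(h)\ge1$. □
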